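# Limits of Stability for Approximate Solutions in Robust Linear and Linear Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Mar proved that the $\epsilon$-optimal solution set of a robust linear program is Lipschitz in the uncertainty set, with a constant of order $1/\epsilon$. We ask how far this set can travel along a line segment of uncertainty sets, such as the one traced by increasing their radius. We assume bounded data, bounded feasible sets and a uniform Slater condition. With absolute constants in these assumptions, the distance can have order $1/\epsilon$ using $O(\log^3(1/\epsilon))$ variables, and this requires $\log^{2-o(1)}(1/\epsilon)$ variables. If only $m$ uncertainty sets change, the worst-case distance has a growth exponent $\theta(m)<1$ in $1/\epsilon$. We prove that $\theta(1)=1/2$, that $\theta(2)>1/2$, and that $1-\theta(m)$ lies between constant multiples of $1/(\sqrt m\log m)$ and $m^{-1/3}$.

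## 1 Introduction

The size of the uncertainty set in a Robust Optimization (RO) problem is rarely known in advance. It is common to vary a radius and follow the solution (Bertsimas and Sim, 2004). Stability theory limits how much can happen during such a sweep. Chan and Mar (2015, Theorem 7.7) showed that the $\epsilon$-optimal solution set is Lipschitz with respect to the Hausdorff distance between uncertainty sets, with a constant of order $1/\epsilon$. Their constant involves neither the number of variables nor the number of constraints.

Such a bound can be sharp *at a point* or *along a path*. Sharpness at a point is easy: a perturbation of size $O(\epsilon)$ can break a tie between two distant solutions. Sharpness along a path requires about $1/\epsilon$ such ties in succession. Rapidly oscillating data can produce them, but in a radius sweep the uncertainty sets depend affinely on the parameter. We study that case.

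Work on regularization paths suggests that affine dependence should reduce $1/\epsilon$ to $1/\sqrt\epsilon$. Exact paths can have exponentially many pieces (Gärtner et al., 2012). However, $O(1/\sqrt\epsilon)$ pieces suffice for approximate paths of the Lasso (Mairal and Yu, 2012) and of concavely parameterized objectives (Giesen et al., 2012). In these results the parameter is in the objective.

Within RO, Pang (2010) studied the first-order effect of a small radius, and Chassein and Goerigk (2018) studied uncertainty sets of variable size. Beer et al. (2021) computed the Lipschitz modulus of the feasible set under Hausdorff perturbations. Boveroux et al. (2026) studied the computational complexity of linear programs with a scalar parameter in the constraint matrix. We know of no earlier improvement of the bound $O(1/\epsilon)$ along general segments of uncertainty sets, and of no lower bound with exponent above $1/2$.

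We consider segments with bounded data, bounded feasible sets and a uniform Slater condition, which we call *regular*. Let $\mathcal L(\epsilon)$ be the Hausdorff length of the path of $\epsilon$-optimal sets. Our results are the following.

1. **The order $1/\epsilon$ is attained along a radius sweep.** For each small $\epsilon$ there is a problem with absolute regularity constants and $O(\log^3(1/\epsilon))$ variables in which every path of $\epsilon$-optimal solutions has length at least $1/(16\epsilon)$.

2. **The square-root law holds for one changing constraint and fails for two.** If one uncertainty set changes, the worst case has order exactly $\epsilon^{-1/2}$. Linear programs with six variables and two interval-uncertain coefficients can have length of order at least $\epsilon^{-0.504}$.

3. **For fixed size, the exponent can be improved, but only slightly.** If $m\ge2$ uncertainty sets change, the best exponent $\theta(m)$ satisfies
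$$\frac{c_1}{\sqrt m\,\ln m}\le 1-\theta(m)\le \frac{C_1}{m^{1/3}}$$
for absolute constants $c_1,C_1>0$. A volume argument gives only $1/(m+1)$ on the left. The stronger estimate comes from a new bound on the size of low-rank matrices with a triangular sign pattern.

We do not close the gap between the powers $1/2$ and $1/3$. Remark 6.4 relates it to a known gap for approximate rank.

Section 2 gives definitions and cited results. Sections 3 and 4 contain the examples. Section 5 proves the matrix bound, and Section 6 derives the upper bounds on $\mathcal L(\epsilon)$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $d_H$ for the Hausdorff distance. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the singular values. We set $\operatorname{sgn}0=0$. The symbols $C,c'$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

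### 2.2 Segments of Robust Optimization problems

Let $I$ be any index set. For $\alpha\in I$, let $U_\alpha,V_\alpha\subseteq\mathbb R^{n+1}$ be non-empty, compact and convex. The associated *segment* is the family of problems
$$\min_{x\in\mathbb R^n}\ \langle c,x\rangle\quad\text{subject to}\quad \langle a,x\rangle\ge b\quad\forall (a,b)\in(1-t)U_\alpha+tV_\alpha,\ \forall\alpha\in I,$$
for $t\in[0,1]$. Denote the feasible set by $F(t)$ and the optimal value by $\nu(t)$. For $0<\epsilon\le1$, let
$$S_\epsilon(t):=\{x\in F(t):\langle c,x\rangle\le\nu(t)+\epsilon\}.$$

Constraint $\alpha$ is *moving* if $U_\alpha\ne V_\alpha$. The segment is a *dilation* if its uncertainty sets have the form $U_\alpha+tZ_\alpha$, with $Z_\alpha$ compact, convex and containing $0$. Our upper bounds hold for segments, and all our examples are dilations.

**Definition 2.1 (Regularity).** For $\kappa\ge1$, a segment is *$\kappa$-regular* if:

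1. $\|c\|\le1$, and all the sets $U_\alpha$, $V_\alpha$ and $F(t)$ lie in $\kappa\mathbb B$;
2. some $x_0$ satisfies $\langle a,x_0\rangle\ge b+1/\kappa$ for all $(a,b)\in U_\alpha\cup V_\alpha$ and all $\alpha$.

**Definition 2.2 (Length and alternation).** Define
$$\mathcal L(\epsilon):=\sup_{t_0<\dots<t_N}\sum_{j=1}^N d_H\big(S_\epsilon(t_{j-1}),S_\epsilon(t_j)\big).$$
Let $\mathcal N(\epsilon)$ be the largest $N$ for which there are $t_0<\dots<t_N$ such that $\|x-x'\|\ge1$ for all $j$, $x\in S_\epsilon(t_{j-1})$ and $x'\in S_\epsilon(t_j)$.

Both $\mathcal L(\epsilon)$ and the total variation of every selection $x(t)\in S_\epsilon(t)$ are at least $\mathcal N(\epsilon)$.

**Definition 2.3 (Stability exponent).** Let $\theta(m)$ be the infimum of the numbers $\theta$ with the following property. For every $\kappa$ there is $C_{\kappa,m,\theta}$ such that $\mathcal L(\epsilon)\le C_{\kappa,m,\theta}\,\epsilon^{-\theta}$ for all $\epsilon\in(0,1]$ and all $\kappa$-regular segments, in any dimension, with at most $m$ moving constraints.

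The theorem of Chan and Mar gives $\mathcal L(\epsilon)\le C_\kappa/\epsilon$, and hence $\theta(m)\le1$.

### 2.3 Important theorems

**Theorem 2.4 (Johnson and Lindenstrauss, 1984; inner-product form).** *Given $K\ge2$ Euclidean vectors and $0<\eta<1$, there is a linear map into $\mathbb R^d$, with $d\le C\eta^{-2}\ln K$, that changes each inner product $\langle a,b\rangle$ between them by at most $\eta\|a\|\|b\|$. The case $a=b$ is included.*

For a real matrix $M$, let $\Gamma(M)$ be the least $s\ge0$ such that $M_{ij}=s\langle a_i,b_j\rangle$ for vectors $a_i,b_j$ in a Euclidean unit ball. These vectors can be taken in dimension $\operatorname{rank}M$. To see this, project the $a_i$ onto the span of the $b_j$, and then the $b_j$ onto the span of the new $a_i$.

**Theorem 2.5 (see Lee et al., 2008).** *$\Gamma(M)$ is the maximum of $\|(\sqrt{p_i}\,M_{ij}\sqrt{q_j})_{ij}\|_1$ over probability vectors $p,q$. In particular, $\Gamma(M)\le\sqrt{\operatorname{rank}M}\,\max|M_{ij}|$.*

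**Theorem 2.6 (Powers and Størmer, 1970).** *For positive semidefinite $A,B$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$.*

**Theorem 2.7 (Hilbert's inequality, applied coordinatewise; see Hardy et al., 1952).** *For finite sequences of Euclidean vectors,*
$$\Big|\sum_{k\ne l}\frac{\langle\xi_k,\zeta_l\rangle}{l-k}\Big|\le\pi\Big(\sum_k\|\xi_k\|^2\Big)^{1/2}\Big(\sum_l\|\zeta_l\|^2\Big)^{1/2}.$$

We also use the standard binary factorization of the greater-than matrix.

**Lemma 2.8.** *For $N=2^h$, there are vectors $\lambda_i,y_i$ $(1\le i\le N)$ of norm $\sqrt h$ with $\langle\lambda_i,y_j\rangle=\operatorname{sgn}(j-i)$.*

*Proof.* Identify the indices, in order, with binary strings of length $h$. Use one coordinate for each non-empty string of length at most $h$. Let $y_j$ be the indicator of the prefixes of $j$. For each prefix of $i$, flip its last digit. Give $\lambda_i$ the entry $+1$ at the resulting string if that digit was $0$, and $-1$ otherwise. The two supports meet only at the first position where $i$ and $j$ differ. ∎

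## 3 Sharpness of the order $1/\epsilon$

The example has one constraint for each of $N$ radii. At the $j$-th radius, the $j$-th constraint determines the optimal value and forces a variable $s$ toward $(-1)^j$. An auxiliary variable $y$ takes care of all the other constraints.

**Theorem 3.1 (Lower bound with absolute constants).** *For every $0<\epsilon\le1/8$, there is a $13$-regular dilation with at most $C\ln^3(1/\epsilon)$ variables and $\mathcal N(\epsilon)\ge1/(16\epsilon)$.*

*Proof.* Let $N=2^h$ be the largest power of two with $N\le1/(4\epsilon)$. Put $t_i=i/N$ and $\eta=1/(2N)$.

1. *There are $\lambda_i,y_i\in3\mathbb B$, in dimension at most $Ch^3$, with*
$$(j-i)\langle\lambda_i,y_j\rangle\ge1\qquad(i\ne j).\tag{1}$$
The matrix with entries $1/(j-i)$ and zero diagonal has rows of squared norm at most $\pi^2/3$. Factor it using its rows and the standard basis. Append the vectors of Lemma 2.8, divided by $\sqrt h$. The resulting squared norms are at most $4.3$ and $2$, and the off-diagonal inner products are
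$$\frac1{j-i}+\frac{\operatorname{sgn}(j-i)}h.$$
Apply Theorem 2.4 with accuracy $1/(3h)$. These inner products change by at most $1/h$, and all norms stay below $3$.

2. *Define the dilation.* Minimize $\tau$ over $(y,s,\tau)$ subject to $\|y\|\le3$, $|s|\le1$, $|\tau|\le12$ and, for $1\le i\le N$,
$$\tau\ge t_i\langle\lambda_i,y\rangle+\xi\,(9-\langle\lambda_i,y\rangle)+\eta\,(1-(-1)^is)\qquad\forall\xi\in[-t,t].$$
The condition $\|y\|\le3$ is a robust linear constraint whose uncertainty set is a fixed unit ball. All coefficient vectors and feasible points have norm at most $13$. The point $(0,0,11)$ has slack at least $1$ in every constraint. So the dilation is $13$-regular.

3. *The solutions alternate.* Since $\langle\lambda_i,y\rangle\le9$, constraint $i$ reads
$$\tau\ge9t+(t_i-t)\langle\lambda_i,y\rangle+\eta\,(1-(-1)^is).$$
At $t=t_j$, constraint $j$ gives $\tau\ge9t_j+\eta(1-(-1)^js)$. By (1), the point $(y_j,(-1)^j,9t_j)$ is feasible, so $\nu(t_j)=9t_j$. As $\epsilon\le\eta/2$, every $\epsilon$-optimal point has $(-1)^js\ge1/2$. Hence $\mathcal N(\epsilon)\ge N-1\ge N/2\ge1/(16\epsilon)$. ∎

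## 4 Lower bounds with a fixed number of uncertain coefficients

### 4.1 Transforming chains into RO problems

In fixed dimension, we replace (1) by a separation condition that weakens at small scales.

**Definition 4.1 (Chain).** For a map $(\lambda,y,\beta)$ with values in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, put
$$D(u,t):=\beta(t)-\beta(u)-\langle\lambda(u),y(t)-y(u)\rangle.$$
A bounded such map on $[0,1)$ is a *chain of order $\sigma$ in dimension $d$* if, for some $\gamma>0$,
$$\operatorname{sgn}(t-u)\,D(u,t)\ge\gamma|t-u|^\sigma\qquad(u,t\in[0,1)).$$

Thus the hyperplane of slope $\lambda(u)$ through $(y(u),\beta(u))$ separates the earlier points from the later ones.

**Theorem 4.2 (Chain-RO transformation).** *Suppose there is a chain of order $\sigma>0$ in dimension $m-1$. Then there are $\kappa$ and $c'>0$, depending on the chain, for which the following hold. Each dilation below is $\kappa$-regular and has $2m+2$ variables. Its only uncertain data are $m$ coefficients, one in each of $m$ constraints.*

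1. *For each small $\epsilon$, some dilation with finitely many constraints has $\mathcal N(\epsilon)\ge c'\epsilon^{-1/(1+\sigma)}$.*
2. *A single dilation with countably many constraints has $\mathcal N(\epsilon)\ge c'\epsilon^{-1/(1+\sigma)}/\ln^2(1/\epsilon)$ for all small $\epsilon$.*

*Proof.*

1. *Make the multipliers non-negative.* Let $d=m-1$ and $\Lambda>\sup_u\|\lambda(u)\|$. For $1\le k\le d$, set
$$q_k=\frac{\Lambda+\lambda_k}{2d\Lambda},\qquad q_0=1-\sum_{k=1}^dq_k,\qquad z_0=-\beta-\Lambda\sum_{k=1}^dy_k,\qquad z_k=z_0+2d\Lambda y_k.$$
Then $q(u)$ is a probability vector in $\mathbb R^m$, and $\langle q(u),z(u)-z(t)\rangle=D(u,t)$. After scaling and translating $z$, we have $z(u)\in[1,2]^m$ and, for some $\gamma\in(0,1]$,
$$(t-u)\langle q(u),z(u)-z(t)\rangle\ge\gamma|t-u|^{1+\sigma}.\tag{2}$$

2. *Define the dilation.* Let $t_1<t_2<\cdots$ lie in $[0,1)$. Put
$$\Delta_i=\min_{j\ne i}|t_j-t_i|,\qquad\eta_i=\frac\gamma4\Delta_i^{1+\sigma},\qquad p_i=\frac{q(t_i)}{\langle q(t_i),z(t_i)\rangle}.$$
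Minimize $\tau$ over $z\in[1,2]^m$, $w\in[0,4]^m$, $s\in[-1,1]$ and $\tau\in[0,7]$, subject to
$$w_k\ge\xi z_k\quad\forall\xi\in[-t,t]\qquad(0\le k<m),$$
$$\tau\ge t_i+\langle p_i,w-t_iz\rangle+\eta_i(1-(-1)^is)\qquad(\text{all }i).$$
The entries of $p_i$ are non-negative and sum to at most $1$. The point with $z_k=3/2$, $w_k=3$, $s=0$ and $\tau=6$ has slack at least $1/2$. Hence the dilation is $\kappa$-regular, with $\kappa$ depending only on $m$.

3. *The solutions alternate.* At $t=t_j$, feasibility gives $w\ge t_jz$, so $\tau\ge t_j+\eta_j(1-(-1)^js)$. For $i\ne j$, inequality (2) gives
$$t_i+(t_j-t_i)\langle p_i,z(t_j)\rangle=t_j-(t_j-t_i)\langle p_i,z(t_i)-z(t_j)\rangle\le t_j-2\eta_i.$$
Thus $(z(t_j),t_jz(t_j),(-1)^j,t_j)$ is feasible, and $\nu(t_j)=t_j$. Whenever $\eta_j\ge2\epsilon$, every $\epsilon$-optimal point has $(-1)^js\ge1/2$.

4. *Choose the radii.* For part 1, take $t_i=i/N$ for $1\le i<N$, where $N=\lfloor(\gamma/(8\epsilon))^{1/(1+\sigma)}\rfloor$. For part 2, take $t_i=1-1/\ln(i+2)$. Then $\Delta_i\ge1/((i+3)\ln^2(i+3))$, so $\eta_i\ge2\epsilon$ for an initial run of indices of the required length. ∎

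### 4.2 One and two coefficients

In dimension $0$, the function $\beta(u)=u$ is a chain of order $1$. This gives the exponent $1/2$ with one uncertain coefficient. Chains of smaller order come from self-similarity.

**Lemma 4.3 (Self-similar chains).** *Let $0<\rho<1<Q$. Partition a domain containing $[0,1)$ into intervals of length at most $1$, called cells. Suppose that each cell $k$ has an affine map $u\mapsto u'$ of slope $Q$ into the domain, and constants $(\lambda_k,y_k,\beta_k)$, such that on this cell*
$$\lambda(u)=\lambda_k+\rho\lambda(u'),\qquad y(u)=y_k+\rho y(u'),\qquad\beta(u)=\beta_k+\rho\langle\lambda_k,y(u')\rangle+\rho^2\beta(u').\tag{3}$$
*Suppose that $(\lambda,y,\beta)$ is bounded on $[0,1)$, and that $\operatorname{sgn}(t-u)D(u,t)\ge\gamma_0>0$ whenever $u,t$ lie in different cells. Then it is a chain of order $\sigma=\ln(\rho^{-2})/\ln Q$.*

*Proof.* Within a cell, (3) gives $D(u,t)=\rho^2D(u',t')$. Given distinct $u,t\in[0,1)$, apply the cell maps until the two points first lie in different cells. If this takes $j\ge0$ steps, then $Q^{j-1}|t-u|\le1$. Therefore
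$$\operatorname{sgn}(t-u)D(u,t)\ge\gamma_0Q^{-\sigma j}\ge\gamma_0\rho^2|t-u|^\sigma.\qquad∎$$

In the next construction, $(\lambda,y)$ travels around a square. The enclosed area lets four pieces of height $3/10$ fit into a period of height $1$. This use of area follows the idea behind the vertical curves of Antonelli and Young (2024) in the Heisenberg group. Logunov and Zakharov (2025) built related self-affine point-line configurations without the ordering condition.

**Lemma 4.4.** *There is a chain in dimension $1$ of order $\ln40000/\ln48000<0.984$.*

*Proof.* Take $\rho=1/200$ and $Q=48000$. The domain is $\mathbb R$, the cells are $[k/4,(k+1)/4)$ for $k\in\mathbb Z$, and $u'=Q(u-k/4)$. The constants are as follows.

| $k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\lambda_k$ | $0$ | $1/2$ | $1/2$ | $0$ |
| $y_k$ | $1/2$ | $1/2$ | $0$ | $0$ |
| $\beta_k$ | $0$ | $5/16$ | $6/16$ | $11/16$ |

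Extend them by $(\lambda_{k+4},y_{k+4},\beta_{k+4})=(\lambda_k,y_k,\beta_k+1)$.

1. *Solve (3).* Consider functions for which $\lambda(u)$, $y(u)$ and $\beta(u)-\lfloor u\rfloor$ lie in $[0,1]$. Since $u'\in[0,12000)$, such functions satisfy $0\le\rho^2\beta(u')\le3/10$. On cell $k$, the right-hand sides of (3) therefore lie in
$$\lambda_k+[0,\rho],\qquad y_k+[0,\rho],\qquad\beta_k+[0,3/10+\rho/2].\tag{4}$$
So this class of functions is preserved. The contraction principle gives first $\lambda$ and $y$, and then $\beta$.

2. *For $k<l$ and $\bar\lambda\in\{\lambda_k,\lambda_l\}$, we have $\beta_l-\beta_k-\bar\lambda(y_l-y_k)\ge5/16$.* For $l=k+1$, the table gives equality. For $l=k+2$ with $k\equiv0,1\pmod4$, we have $\beta_l-\beta_k=6/16$ and $y_l<y_k$. In all other cases $\beta_l-\beta_k\ge10/16$, while $\bar\lambda(y_l-y_k)\le1/4$.

3. *Separate different cells.* Let $u<t$ lie in different cells. Both $D(u,t)$ and $-D(t,u)$ have the form $\beta(t)-\beta(u)-\lambda(v)(y(t)-y(u))$ with $v\in\{u,t\}$. By (4) and Step 2, this is at least $5/16-3/10-2\rho=1/400$. Lemma 4.3 applies. ∎

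### 4.3 Many coefficients

**Lemma 4.5.** *Let $Q\ge2$ be an integer. Suppose that $\lambda_k,y_k\in\mathbb R^d$ $(0\le k<Q)$ satisfy*
$$|\langle\lambda_k,y_l\rangle-\operatorname{sgn}(k-l)|\le1/4\qquad\text{for all }k,l.$$
*Then there is a chain in dimension $d$ of order $\ln2500/\ln Q$. In particular, for all large $d$ there is one of order at most $Cd^{-1/3}$.*

*Proof.* Use the cells $[k/Q,(k+1)/Q)$ of $[0,1)$, with $u'=Qu-k$, $\beta_k=0$ and $\rho=1/50$. By contraction, (3) has a bounded solution. The vectors $\lambda(u)$ and $y(u)$ are sums of the given vectors with weights $1,\rho,\rho^2,\dots$, indexed by the base-$Q$ digits of $u$.

Since $|\langle\lambda_k,y_l\rangle|\le5/4$, we have $|\langle\lambda_k,y(u')\rangle|\le2$, and so $|\beta|\le3\rho$. For $u$ in cell $k$ and $t$ in cell $l$, possibly with $k=l$, we also have
$$|\langle\lambda(u),y(t)\rangle-\langle\lambda_k,y_l\rangle|\le\tfrac54\big((1-\rho)^{-2}-1\big)\le3\rho.$$
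For $k\ne l$, it follows that $\operatorname{sgn}(t-u)D(u,t)\ge1/2-12\rho>0$. Lemma 4.3 applies.

For the last claim, take $Q=2^h$ in Lemma 2.8, negate the vectors $\lambda_k$, and apply Theorem 2.4 with accuracy $1/(4h)$. The resulting dimension is at most $Ch^3$. This is the known approximate-rank upper bound for the greater-than matrix (Alon et al., 2013). ∎

## 5 Matrices with a triangular sign pattern

Section 6 shows that a long solution path produces a large matrix of the following kind.

**Theorem 5.1 (Size bound).** *Let $d\ge2$ and $0<\gamma\le1$. Let $M$ be an $N\times N$ matrix of rank at most $d$ such that, for all $i,j$,*
$$|M_{ij}|\le1,\qquad M_{ii}\ge\gamma,\qquad\operatorname{sgn}(j-i)M_{ij}\ge-\frac{\gamma}{8\sqrt d}.$$
*Then:*

1. *$N\le C_d\,\gamma^{-d/2}$, where $C_d$ depends only on $d$;*
2. *$N\le(e\sqrt d/\gamma)^{C\sqrt d\ln d}$.*

Hilbert's inequality is the classical tool when the off-diagonal entries are bounded away from zero (see Forster et al., 2003). Here they may vanish. The next lemma creates the missing margin by averaging a cubic expression over blocks of rows and columns.

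**Lemma 5.2 (Ordered blocks).** *Let $d\ge2$, and put*
$$H=\lceil e^{2+2\pi\sqrt d}\rceil,\qquad T=\lceil576\ln d\rceil,\qquad K=(2H)^T.$$
*Let $a_k,b_k$ $(1\le k\le K)$ be independent, finitely valued random vectors in the unit ball of $\mathbb R^d$. Suppose that $A_k=\mathbb E\,a_ka_k^\top$ and $B_k=\mathbb E\,b_kb_k^\top$ satisfy*
$$\operatorname{tr}A_k\ge3/4,\qquad\|A_k-B_k\|_1\le1/144.\tag{5}$$
*Then it is impossible that, almost surely,*
$$\operatorname{sgn}(l-k)\langle a_k,b_l\rangle\ge-\frac1{8\sqrt d}\qquad\text{for all }k\ne l.\tag{6}$$

*Proof.* Assume (6). Conditions (5) and (6) are preserved if we discard indices. They are also preserved if we replace a run of consecutive indices by one index carrying the uniform mixtures of their distributions.

1. *Reduce to $H$ indices with nearly equal second moments.* For positive semidefinite $A$ of trace at most $1$, the entropy $\mathcal E(A)=-\operatorname{tr}(A\ln A)$ lies in $[0,2\ln d]$. If $A$ is the mean of matrices $A_k$, then
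$$\mathcal E(A)-\operatorname{mean}_k\mathcal E(A_k)\ge\operatorname{mean}_k\|A_k^{1/2}-A^{1/2}\|_F^2.\tag{7}$$
This is a standard form of Klein's inequality. To check it, restrict to the range of $A$, and write the left side as the mean of $\operatorname{tr}(A_k\ln A_k-A_k\ln A-A_k+A)$. Expand both sides in eigenbases of $A_k$ and $A$. Then (7) reduces to $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

   Place the indices, in order, at the leaves of a $2H$-ary tree of depth $T$. Give each node the mixtures of its leaves. The mean entropy drops by at most $2\ln d$ from the root to the leaves. Hence at some node, with matrix $A$, the left side of (7) for its children is at most $1/288$. At least $H$ of these children satisfy $\|A_k^{1/2}-A^{1/2}\|_F\le1/12$. Keep $H$ of them and renumber them in order.

   Theorem 2.6 gives $\|A_l^{1/2}-B_l^{1/2}\|_F\le1/12$. Thus $\|A_k^{1/2}-B_l^{1/2}\|_F\le1/4$ for all $k,l$. Since $3/4\le\|A_k^{1/2}\|_F^2\le1$, we get
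$$\operatorname{tr}(A_k^{1/2}B_l^{1/2})\ge1/2.\tag{8}$$

2. *Create a margin.* Using pseudoinverses, put $u_k=A_k^{-1/2}a_k$ and $v_l=B_l^{-1/2}b_l$. Their second-moment matrices are orthogonal projections. Fix $k\ne l$, and write
$$s=\operatorname{sgn}(l-k),\qquad X=\langle a_k,b_l\rangle,\qquad Y=\langle u_k,v_l\rangle.$$
Independence gives $\mathbb EY^2\le d$ and $\mathbb E\,XY=\operatorname{tr}(A_k^{1/2}B_l^{1/2})$. By (6),
$$\Big(sX+\frac1{8\sqrt d}\Big)(\sqrt d-sY)^2\ge0.$$
Take expectations, and use (8) together with $\mathbb E(\sqrt d-sY)^2\le4d$. This gives
$$s\,\mathbb E[X(d+Y^2)]\ge2\sqrt d\;\mathbb E\,XY-\frac{\sqrt d}2\ge\frac{\sqrt d}2.\tag{9}$$

3. *Factor the averaged expression.* Define
$$\xi_k=\big(\sqrt d\,\mathbb Ea_k,\ \mathbb E[a_k\otimes u_k\otimes u_k]\big),\qquad\zeta_l=\big(\sqrt d\,\mathbb Eb_l,\ \mathbb E[b_l\otimes v_l\otimes v_l]\big).$$
Then $\langle\xi_k,\zeta_l\rangle=\mathbb E[X(d+Y^2)]$. With primes denoting an independent copy,
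$$\|\xi_k\|^2\le d+\mathbb E\big[\langle a_k,a_k'\rangle\langle u_k,u_k'\rangle^2\big]\le d+\mathbb E\langle u_k,u_k'\rangle^2\le2d.$$
Likewise, $\|\zeta_l\|^2\le2d$.

4. *Apply Hilbert's inequality.* We have $\sum_{k\ne l}1/|k-l|\ge2H(\ln H-1)$. So (9) and Theorem 2.7 give
$$\sqrt d\,H(\ln H-1)\le2\pi dH,$$
contrary to the choice of $H$. ∎

*Proof of Theorem 5.1, part 1.* We pack spherical caps, as in Dudley (1974). Suppose that points $z_1,z_2,\dots$ of $[-1,1]^{d-1}$ each have distance at least $\eta\in(0,1]$ from the convex hull of their predecessors. Choose unit vectors $e_i$ with $\langle e_i,z_i-z_j\rangle\ge\eta$ for $j<i$. The cap
$$\{z\in z_i+\mathbb B:\langle e_i,z-z_i\rangle>1-\eta\}$$
misses all earlier balls $z_j+\mathbb B$. These caps are disjoint, lie in a fixed bounded set, and have volume of order $\eta^{d/2}$. So there are at most $C_d\eta^{-d/2}$ points.

By Theorem 2.5, write $M_{ij}=\langle a_i,b_j\rangle$ in $\mathbb R^d$, with $\|a_i\|\le\sqrt d$ and $\|b_j\|\le1$. Then $s_j:=\|b_j\|_\infty\in[\gamma/d,1]$. Group the indices by a facet of $[-1,1]^d$ containing $b_j/s_j$, and by the power of two $s\le1$ with $s/2<s_j\le s$. For $j<i$ in one group,
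$$\langle a_i,b_i/s_i-b_j/s_j\rangle\ge\gamma/(2s).$$
The packing bound with $\eta=\gamma/(2sd)$ shows that the group has at most $C_d(s/\gamma)^{d/2}$ members. Summing over the facets and over $s$ proves part 1.

*Proof of part 2.* Let $c_0=10^{-6}$, and take $K$ from Lemma 5.2. For a run $J$ of consecutive indices, let $M_J$ be the principal submatrix. We prove by induction that
$$|J|=K^j\quad\Longrightarrow\quad\Gamma(M_J)\ge s_j:=\gamma(1-c_0)^{-j}.\tag{10}$$
For $j=0$, this is the assumption on the diagonal.

Suppose that (10) holds for $j-1$ but fails for a run $J$ of length $K^j$. Then $M_J/s_j$ is a matrix of inner products of vectors in the unit ball of $\mathbb R^d$. Split $J$ into $K$ consecutive runs $J_k$ of equal length. Each has $\Gamma(M_{J_k}/s_j)\ge1-c_0$.

For each $k$, Theorem 2.5 supplies probability weights on the row vectors and on the column vectors of $J_k$. Let $a_k,b_k$ be independent random vectors with these distributions. Let $P$ and $W$ be the matrices whose columns are these row vectors and column vectors, respectively, multiplied by the square roots of their weights. Then
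$$A_k=PP^\top,\qquad B_k=WW^\top,\qquad\|P\|_F,\|W\|_F\le1,\qquad\|P^\top W\|_1\ge1-c_0.$$
Choose an orthogonal $O$ with $\operatorname{tr}(P^\top WO)=\|P^\top W\|_1$. Then $\|P-WO\|_F^2\le2c_0$. It follows that
$$\|A_k-B_k\|_1\le2\sqrt{2c_0}<1/144,\qquad\operatorname{tr}A_k\ge(1-c_0)^2>3/4.$$
So (5) holds. Since $s_j\ge\gamma$, (6) holds as well. This contradicts Lemma 5.2 and proves (10).

Take $j=\lfloor\log_KN\rfloor$. By (10) and Theorem 2.5, $s_j\le\sqrt d$, so $j+1\le c_0^{-1}\ln(e\sqrt d/\gamma)$. Finally, $N<K^{j+1}$ and $\ln K\le C\sqrt d\ln d$. ∎

## 6 Upper bounds for the $\epsilon$-optimal solution set

Fix $0<\epsilon\le1$ and a $\kappa$-regular segment with $n$ variables and $m\ge1$ moving constraints. Here $m$ may be infinite. Put $r=\min\{m,n+1\}$.

### 6.1 Multipliers and the speed of the solution set

Let $X$ be the set of points of $\kappa\mathbb B$ that satisfy the non-moving constraints. We describe the moving constraints by a set $\mathcal P$ of pairs of functions.

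If $r=m$, let $\mathcal P$ be the convex hull of the $m$ pairs $(f_\alpha,g_\alpha)$ defined by
$$f_\alpha(x)=\max_{(a,b)\in U_\alpha}(b-\langle a,x\rangle),\qquad(f_\alpha+g_\alpha)(x)=\max_{(a,b)\in V_\alpha}(b-\langle a,x\rangle).$$
Otherwise, let $\mathcal P$ be the closed convex hull of the pairs of affine functions with $f(x)=b-\langle a,x\rangle$ and $(f+g)(x)=b'-\langle a',x\rangle$. Here $\alpha$ ranges over the moving constraints, $(a,b)\in U_\alpha$ and $(a',b')\in V_\alpha$.

In both cases, $\mathcal P$ is a finite-dimensional compact convex set, and
$$F(t)=\{x\in X:f(x)+tg(x)\le0\ \text{ for all }(f,g)\in\mathcal P\}.$$
For $t\in[0,1]$, each $f+tg$ is convex and is at most $-1/\kappa$ at $x_0$. The functions $g$ satisfy $|g|\le3\kappa^2$ on $X$, and they span a space of dimension at most $r$.

Let $\mathcal C$ be the cone generated by $\mathcal P$. Apply Lagrange duality to the single constraint $\max_{\mathcal P}(f+tg)\le0$, and then the minimax theorem. For every $e\in\mathbb R^n$ and every $t$, this gives $(f,g)\in\mathcal C$ with
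$$\langle e,x\rangle+f(x)+tg(x)\ge\min_{F(t)}\langle e,\cdot\rangle\qquad\text{for all }x\in X.\tag{11}$$
Write $(f_t,g_t)$ for such a pair when $e=c$, and $x_t$ for an optimal solution. Define the approximate multipliers
$$\mathcal D(t):=\{(f,g)\in\mathcal C:\langle c,x\rangle+f(x)+tg(x)\ge\nu(t)-\epsilon\ \text{ for all }x\in X\}.$$
Evaluation at $x_0$ shows that $\mathcal D(t)\subseteq[0,3\kappa^2]\,\mathcal P$. Hence its members satisfy $|g|\le R:=9\kappa^4$ on $X$.

If $(f,g)\in\mathcal D(u)$ and $x\in S_\epsilon(t)$, then $f(x)+ug(x)\le(u-t)g(x)$. This gives the usual marginal-value inequalities of perturbation analysis (see Bonnans and Shapiro, 2000):
$$(t-u)g(x)\le\nu(t)-\nu(u)+2\epsilon,\qquad(t-u)g_u(x_t)\le\nu(t)-\nu(u).\tag{12}$$
In particular, $\nu$ is Lipschitz, so $S_\epsilon$ and $\mathcal D$ have compact graphs.

Let $\omega(u,t)$ be the maximum minus the minimum of $g(x)$ over $(f,g)\in\mathcal D(u)\cup\mathcal D(t)$ and $x\in S_\epsilon(u)\cup S_\epsilon(t)$. It lies in $[0,2R]$, and by compactness it is upper semi-continuous. Write $\omega(t)=\omega(t,t)$.

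**Lemma 6.1 (Length and oscillation).** *We have*
$$\mathcal L(\epsilon)\le\frac{4\kappa}{\epsilon}\int_0^1\omega(t)\,dt.$$

*Proof.* Fix $u$, $t$, a point $x\in S_\epsilon(u)$ and a unit vector $e$. Put $h=\min_{S_\epsilon(t)}\langle e,\cdot\rangle$ and $\bar\mu=2\kappa/\epsilon$.

1. *Dualize the problem defining $h$.* The constraint $\langle c,\cdot\rangle\le\nu(t)+\epsilon$ is strict at $x_t$. Lagrange duality and (11) give $\mu\ge0$ and $(f,g)\in\mathcal C$ with
$$\langle e,y\rangle+\mu(\langle c,y\rangle-\nu(t)-\epsilon)+f(y)+tg(y)\ge h\qquad(y\in X).\tag{13}$$
Taking $y=x_t$ gives $\mu\le\bar\mu$.

2. *Obtain an approximate multiplier.* Set
$$(\tilde f,\tilde g)=\bar\mu^{-1}\big[(f,g)+(\bar\mu-\mu)(f_t,g_t)\big].$$
By (11) and (13), every $y\in X$ satisfies
$$\bar\mu\big(\langle c,y\rangle-\nu(t)+\tilde f(y)+t\tilde g(y)\big)\ge h-\langle e,y\rangle\ge-2\kappa.$$
Thus $(\tilde f,\tilde g)\in\mathcal D(t)$.

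3. *Bound the speed.* Take $y=x$ in (13), and use the second inequality of (12):
$$\begin{aligned}h-\langle e,x\rangle&\le\mu(\nu(u)-\nu(t))+(t-u)g(x)\\&\le(t-u)\big[\bar\mu(\tilde g(x)-g_t(x))+\mu(g_t(x)-g_u(x_t))\big]\\&\le2\bar\mu\,|t-u|\,\omega(u,t).\end{aligned}$$
Maximizing over $e$ bounds the distance from $x$ to the convex set $S_\epsilon(t)$. By symmetry,
$$d_H(S_\epsilon(u),S_\epsilon(t))\le2\bar\mu\,|t-u|\,\omega(u,t).$$
So $S_\epsilon$ is a Lipschitz curve whose metric derivative is at most $2\bar\mu\,\omega(t)$ almost everywhere. The length of a Lipschitz curve is the integral of its metric derivative (Burago et al., 2001, Section 2.7). ∎

### 6.2 Length of the solution path

Using only $\omega\le2R$ in Lemma 6.1 recovers the order $1/\epsilon$ of Chan and Mar. Theorem 5.1 shows that $\omega$ is small for most $t$.

**Theorem 6.2 (Upper bounds).** *Consider a $\kappa$-regular segment with $n$ variables and $m\ge1$ moving constraints, and let $r=\min\{m,n+1\}$. For all $0<\epsilon\le1$,*
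$$\mathcal L(\epsilon)\le C_r\,\kappa^5\,\epsilon^{-r/(r+1)}\qquad\text{and}\qquad\mathcal L(\epsilon)\le C\kappa^5\sqrt r\;\epsilon^{-1+c'/(\sqrt r\ln(2r))},$$
*where $C_r$ depends only on $r$, and $C,c'$ are absolute.*

*Proof.* Put $d=2r$. For $0<\gamma\le1$, let $E_\gamma=\{t:\omega(t)\ge2R\gamma\}$ and $\Delta=8\sqrt d\,\epsilon/\gamma$.

1. *Build a matrix.* Let $t_1<\dots<t_N$ be a maximal subset of $E_\gamma$ with gaps at least $\Delta$. Choose $(f_i^\pm,g_i^\pm)\in\mathcal D(t_i)$ and $x_i^\pm\in S_\epsilon(t_i)$ with $g_i^+(x_i^+)-g_i^-(x_i^-)=\omega(t_i)$. Define
$$M_{ij}=\frac{g_j^+(x_i^+)-g_i^-(x_j^-)}{2R}.$$
This matrix has rank at most $d$, entries in $[-1,1]$, and diagonal entries at least $\gamma$.

2. *Check its signs.* For $i<j$, let $v=(\nu(t_j)-\nu(t_i))/(t_j-t_i)$. By (12),
$$g_i^\pm(x_j^\pm)\le v+2\epsilon/\Delta,\qquad g_j^\pm(x_i^\pm)\ge v-2\epsilon/\Delta.$$
So both $M_{ij}$ and $-M_{ji}$ are at least $-2\epsilon/(R\Delta)\ge-\gamma/(8\sqrt d)$.

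3. *Integrate.* Each part of Theorem 5.1 gives a bound $N\le(A/\gamma)^p$ with $p\ge1$ and $A\ge16\sqrt d$. In part 1, $p=r$ and $A$ depends only on $r$. In part 2, $p=C\sqrt d\ln d$ and $A=16\sqrt d$. By maximality, $E_\gamma$ has measure at most $2\Delta N\le\epsilon(A/\gamma)^{p+1}$. Hence
$$\int_0^1\omega(t)\,dt\le2R\int_0^\infty\min\{1,\epsilon(A/\gamma)^{p+1}\}\,d\gamma\le4RA\,\epsilon^{1/(p+1)}.$$
Lemma 6.1 now gives $\mathcal L(\epsilon)\le144\,\kappa^5A\,\epsilon^{-p/(p+1)}$, which proves both bounds. ∎

**Theorem 6.3 (Extent of possible improvement).**

1. *$\theta(1)=1/2$ and $0.504\le\theta(2)\le2/3$.*
2. *There are absolute $c_1,C_1>0$ such that, for all $m\ge2$,*
$$\frac{c_1}{\sqrt m\,\ln m}\le1-\theta(m)\le\frac{C_1}{m^{1/3}}.$$
3. *Let $n(\epsilon)$ be the least number of variables in a $13$-regular segment with $\mathcal L(\epsilon)\ge1/(16\epsilon)$. For small $\epsilon$,*
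$$c'\,\frac{\ln^2(1/\epsilon)}{(\ln\ln(1/\epsilon))^4}\le n(\epsilon)\le C\ln^3(1/\epsilon).$$

*Proof.* The upper bounds on $\theta$ follow from Theorem 6.2. For the lower bounds, apply Theorem 4.2 to the chain $\beta(u)=u$ and to the chains of Lemmas 4.4 and 4.5. Here we use $1/1.984>0.504$ and $1/(1+\sigma)\ge1-\sigma$. Enlarging $C_1$ covers small $m$.

In part 3, the upper bound is Theorem 3.1. For the lower bound, Theorem 6.2 and $\mathcal L(\epsilon)\ge1/(16\epsilon)$ imply $\ln(1/\epsilon)\le C\sqrt r\ln^2(2r)$. Since $r\le n+1$, the claim follows. ∎

**Remark 6.4 (The remaining gap).** Let $d(Q)$ be the least rank of an entrywise $1/4$-approximation to the $Q\times Q$ matrix $\operatorname{sgn}(k-l)$. The best bounds known to us are $c'\ln^2Q\le d(Q)\le C\ln^3Q$ (Alon et al., 2013; Kashin et al., 2018). Lemma 4.5 and Theorem 4.2 give
$$1-\theta(d(Q)+1)\le C/\ln Q.$$
If $d(Q)=O(\ln^2Q)$, then our lower estimate for $1-\theta(m)$ is sharp up to its logarithm. Conversely, replacing $\sqrt m$ in that estimate by a smaller power of $m$ would improve the exponent in the lower bound for $d(Q)$.

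## 7 Conclusion

For regular segments of unrestricted size, the order $1/\epsilon$ in the theorem of Chan and Mar cannot be improved, even on average over a radius sweep. Polylogarithmically many variables suffice to attain it. When the number of variables or of moving constraints is fixed, the path length improves by a power of $\epsilon$, but the gain in the exponent tends to zero with that number. The square-root order familiar from regularization paths holds for one moving constraint and fails with two uncertain coefficients. The value of $\theta(2)$ and the exact order of $1-\theta(m)$ remain open.
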